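\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}

\title{Clustering of Poorly Separated Data with Missing Entries:\\ A Staircase between $\kappa=1$ and $\kappa=\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of Poddar and Jacob for clustering incomplete data require a ratio $\kappa$ of cluster size to cluster separation to be below $1$. We study what can be recovered in their model beyond this limit. For $1\le\kappa<\sqrt2$, with the number of clusters and the coherence bound fixed, we give a polynomial-time algorithm that recovers each cluster in at most $s=2\lfloor 1/(2-\kappa^2)\rfloor$ pure pieces. With $n$ points, $P$ features and sampling probability $p_0$, the expected number of exceptional points is $O\big(ne^{-cp_0P}+e^{-cp_0^2P}/(p_0^2P)\big)$. When the coherence bound is at least $16/3$, we construct datasets showing that this is optimal in three respects. The number $s$ cannot be reduced if there are enough clusters. For $p_0\le1/2$, both error terms are necessary up to constants, including those in the exponents. At $\kappa=\sqrt2$, no bounded number of pieces suffices in high dimension. We also obtain the exact limiting minimax misclassification rate for many clusters, and for at most two clusters of unrestricted sizes. Both are step functions of $\kappa$.
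\end{abstract}

\section{Introduction}

Surveys, rating tables and gene expression arrays often have to be clustered from a fraction of their entries. In such applications there may be no credible model for the distribution of the points within a cluster. It is therefore useful to have guarantees that rely only on the geometry of the clusters and on the randomness of the missing locations.

Poddar and Jacob \cite{pj} introduced a model of this kind and analyzed an $\ell_0$ fusion penalty in it. Their main parameter is $\kappa=\epsilon\sqrt P/\delta$, where $\epsilon$ is the $\ell_\infty$ size of a cluster, $\delta$ is the $\ell_2$ separation and $P$ is the number of features. Their theorems need $\kappa<1$, although they report successful experiments at $\kappa=1.15$. The longer version \cite{pjlong} passes $\kappa=1$ for complete data that are uniformly distributed within each cluster. For Gaussian mixtures with missing entries, Even \cite{even} recently obtained statistical and low-degree thresholds up to logarithmic factors. In that model, a large number of points makes up for a small number of commonly observed features per pair. When the true clustering cannot be singled out, a known remedy is to return a list or a tree of clusterings \cite{bbv}, or a refinement with extra clusters \cite{ad,dklp}. The closest such result is due to Diakonikolas, Kane, Lee and Pittas \cite{dklp}. It computes an approximate refinement from complete samples of a bounded-covariance mixture, under a separation condition with a large constant. We are not aware of earlier worst-case guarantees or lower bounds for the model of \cite{pj} with $\kappa\ge1$.

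In this paper, we show that the range of $\kappa$ can be extended up to $\sqrt2$ and no further, and we find the price of doing so. The clusters are no longer identifiable in general, but each can be recovered in $2\lfloor1/(2-\kappa^2)\rfloor$ pieces. This number is exact, provided that enough clusters are allowed and the coherence bound is at least $16/3$. For a fixed number of clusters, we also find how many entries are needed. A vanishing fraction of errors is possible even when most pairs of points share no observed feature. In contrast, error-free recovery requires the typical pair to share many, regardless of the number of points. Our geometric tool is the counting argument of Plotkin \cite{plotkin}. The algorithm uses Grothendieck's inequality as in \cite{gv}, dependent random choice \cite{fs}, and the idea of peeling off large groups before small ones \cite{acx}.

\section{Clustering beyond $\kappa=1$}

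\subsection{Background}

A dataset consists of points $\x_1,\ldots,\x_n\in\mathbb R^P$ and a partition of them into at most $K$ clusters. Once the dataset is fixed, each entry $x_{ia}$ is observed independently with probability $p_0$. An estimator, possibly randomized, returns a partition of the points into \emph{blocks}. Our upper bounds allow any cluster sizes. Except in Theorem \ref{stair}(b), our lower bounds use clusters with a common size $M$, as in \cite{pj}.

For an integer $r\ge1$, let $\err_r$ be the least number of points that must be deleted so that every block lies within one cluster and every cluster meets at most $r$ blocks. Thus $\err_1$ is the usual number of misclassified points, under the best matching of blocks to clusters. If $\err_r=0$, then the labels of at most $Kr$ points, one per block, determine the whole clustering.

\subsection{Central Assumptions}

We use the three assumptions of \cite{pj}, reading the second as an upper bound:
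\begin{description}
\item[A.1: Cluster separation.] $\|\x_i-\x_j\|_2\ge\delta$ if $i$ and $j$ are in different clusters.
\item[A.2: Cluster size.] $\|\x_i-\x_j\|_\infty\le\epsilon$ if $i$ and $j$ are in the same cluster.
\item[A.3: Feature concentration.] $\mu(\x_i-\x_j)\le\mu_0$ if $i$ and $j$ are in different clusters, where $\mu(\mathbf y)=P\|\mathbf y\|_\infty^2/\|\mathbf y\|_2^2$ and $\mu_0\ge1$.
\end{description}
The estimator knows $K,\delta,\epsilon,\mu_0$ and $p_0$. We rescale so that $\epsilon=1$, which gives $\delta^2=P/\kappa^2$. All datasets below satisfy A.1--A.3.

\subsection{Theoretical Guarantees}

Let $\lambda=p_0^2P$ be the expected number of features observed in both of two given points. For $1\le\kappa<\sqrt2$ we also need the following quantities:
\begin{itemize}
\item The number of pieces: $s=2t$, where $t=\lfloor1/(2-\kappa^2)\rfloor$. Equivalently,
\begin{equation}\label{step}
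\frac{t+1}{2t+1}<\frac1{\kappa^2}\le\frac{t}{2t-1}.
\end{equation}
\item A threshold and its margin: $\rho=\frac{t+1}{2t+1}$, $\gamma=\frac12(\kappa^{-2}-\rho)>0$ and $\tau=\rho+\gamma$.
\item A saturating penalty with values in $[0,\mu_0]$: with $L=\sqrt{\mu_0}$,
\[
\psi(z)=(L+1)\min(|z|,L)-L\min(|z|,1).
\]
\item Two dissimilarities: $D_{ij}=\frac1P\sum_a\psi(x_{ia}-x_{ja})$ and $F_{ij}=\frac1P\#\{a:|x_{ia}-x_{ja}|>1\}$.
\end{itemize}
For nonempty sets of points, $D(A,B)$ denotes the mean of $D_{ij}$ over $A\times B$, and $D(i,A)=D(\{i\},A)$. The same notation applies to other matrices. All proofs are in the appendices.

\begin{lemma}\label{geom}
Let $1\le\kappa<\sqrt2$.
\begin{enumerate}
\item[(a)] If $i$ and $j$ are in different clusters, then $D_{ij}\ge\tau+\gamma$.
\item[(b)] For nonempty sets $A_0,\ldots,A_s$, the mean of $D(A_k,A_l)$ over $k<l$ is at most $\rho+\mu_0\sum_{k<l}F(A_k,A_l)$. In particular, if all the sets lie in one cluster, then $D(A_k,A_l)\le\rho=\tau-\gamma$ for some $k<l$.
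\item[(c)] If $A$ lies in one cluster, then at least $|A|^2/(s+2)$ pairs in $A\times A$ have $D_{ij}\le\rho$, and at least $|A|/(s+2)$ points of $A$ have $D(i,A)\le\rho$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{signs}
Consider a random dataset with two clusters, labelled $\pm1$. Suppose that, given the observations, $h$ disjoint couples of points have labels $(\sigma_l,-\sigma_l)$ with independent uniform signs $\sigma_l$. Then, conditionally on the observations, every estimator satisfies
\[
\E\err_r\ge h-\sqrt{rh}\ge(h-r)/2 .
\]
If $h>r$, it also satisfies $\Pr(\err_r>0)\ge1/2$.
\end{lemma}

By the first lemma, nearby groups can be joined safely, and no cluster contains $s+1$ mutually distant groups. This leads to our recovery guarantee:

\begin{theorem}\label{upper}
Fix $K$, $\mu_0$ and $1\le\kappa<\sqrt2$. There are constants $c,C>0$, depending only on these parameters, and a randomized algorithm running in time polynomial in $n$ and $P$, such that for every dataset and every $p_0\in(0,1]$,
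\begin{equation}\label{rate}
\E\err_s\le C\Big(ne^{-cp_0P}+\frac{e^{-c\lambda}}{\lambda}\Big).
\end{equation}
\end{theorem}

The next three results show that the number of pieces, the error bound and the range of $\kappa$ cannot be improved in general.

\begin{theorem}\label{pieces}
Let $1\le\kappa<\sqrt2$, $\mu_0\ge16/3$, $r<s$ and $d\ge2$. Let $M$ be a multiple of $s$, and $P$ a multiple of $4\binom st^d$. For every estimator, even with $p_0=1$, there is a dataset with $K=s^{d-1}$ clusters of $M$ points on which
\[
\frac{\E\err_r}{n}\ge\max\Big\{\frac12\Big(1-\frac rs\Big),\ 1-\frac rs-2\sqrt{\frac sd}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{sampling}
Let $\kappa\ge1$, $\mu_0\ge2$, $p_0\le1/2$ and $M>4r$, and let $P$ be even. For every estimator there is a dataset with two clusters of $M$ points on which
\[
\E\err_r\ge c\,\min\Big\{n,\ ne^{-Cp_0P}+\frac{e^{-C\lambda}}{\lambda}\Big\},
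\]
where $c,C>0$ depend only on $r$. There is also such a dataset on which $\Pr(\err_r>0)\ge\frac12e^{-2(r+1)^2\lambda}$.
\end{theorem}

\begin{theorem}\label{end}
Let $\kappa\ge\sqrt2$ and $\mu_0\ge2$, and let $P\ge2M$ be a power of two. For every $r$ and every estimator, even with $p_0=1$, there is a dataset with two clusters of $M$ points on which $\E\err_r\ge M-\sqrt{rM}$.
\end{theorem}

Returning a single block gives $\err_r=M$, so for fixed $r$ the last theorem leaves only a vanishing relative gain. For the usual misclassification rate, we obtain exact values:

\begin{theorem}\label{stair}
Fix $1\le\kappa<\sqrt2$ and $\mu_0\ge16/3$. Let $p_0P\to\infty$ and $n\lambda\to\infty$.
\begin{enumerate}
\item[(a)] For every fixed $K$, a polynomial-time algorithm achieves $\E\err_1/n\le R_\infty+o(1)$, where
\[
R_\infty=1-\frac1{2t}.
\]
No smaller constant is achievable for all $K$, even with complete data and equal cluster sizes.
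\item[(b)] For at most two clusters of unrestricted sizes, a polynomial-time algorithm returns at most two blocks and achieves $\E\err_1/n\le R_2+o(1)$, where
\[
R_2=\frac12\Big(1-\binom{2t}{t}4^{-t}\Big).
\]
If $s$ divides $n$ and $\binom st$ divides $P$, then every estimator returning at most two blocks has $\E\err_1/n\ge R_2$ on some such dataset, even with complete data.
\end{enumerate}
\end{theorem}

\section{Recovery of the Pieces}\label{algo}

When $\lambda<1$, a single value $D_{ij}$ cannot be estimated accurately from the entries of $\x_i$ and $\x_j$. The algorithm therefore compares sets of points. It removes a fixed fraction of the remaining points in each round, and gives more samples to the later rounds, where the sets are small. We set
\[
\eta=\frac\gamma6,\quad \theta=\frac\eta{\mu_0},\quad \beta=\frac1{3K(s+2)},\quad \alpha=\frac\beta{2(s+2)},\quad \zeta=\Big(\frac{\theta\beta^3}3\Big)^2 .
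\]
A set is \emph{almost pure} if at least a fraction $1-\theta$ of it lies in one cluster, which we call its \emph{label}. The constants $c_0,C_0,C_1$ below depend only on $K,\kappa,\mu_0$, and are fixed in Appendices \ref{appseed} and \ref{appupper}.

\paragraph{Masks.} A mask of rate $q$ selects each entry independently with probability $q$. From the observed entries we can simulate independent masks with any rates $q_l$ whose sum is at most $p_0$. To do so, keep each observed entry with probability $(1-\prod_l(1-q_l))/p_0$. Then draw its memberships as independent Bernoulli$(q_l)$ variables, conditioned not to be all zero.

We reserve one mask $\omega^*$ of rate $q_*=p_0/4$ for use in all rounds. Any further mask $\omega$ of rate $q$ gives the computable estimate
\begin{equation}\label{tilde}
\widetilde D_{ij}=\frac1{q_*qP}\sum_a\omega^*_{ia}\,\omega_{ja}\,\psi(x_{ia}-x_{ja}).
\end{equation}

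\paragraph{Schedule.} Let $N_0=n$ and $N_{k+1}=N_k-\lceil\alpha N_k\rceil$. Let $T$ be the first index with
\[
N_T<u:=\max\{1,\ ne^{-c_0p_0P},\ C_0/\lambda\}.
\]
If $T=0$ or $p_0P<16C_1$, return a single block. Otherwise set
\begin{equation}\label{rates}
q_k=\frac{p_0}8\Big(\frac1T+\frac{N_k^{-1/4}}{\sum_{l<T}N_l^{-1/4}}\Big),\qquad 0\le k<T .
\end{equation}
Round $k$ uses fresh masks of total rate $3q_k$. This is affordable, since $q_*+3\sum_kq_k=p_0$.

\paragraph{Round $k$.} Let $R$ be the set of $N=N_k$ remaining points, and let $q=q_k$.
\begin{enumerate}
\item \emph{Seed.} Compute a set $A\subseteq R$ using Lemma \ref{seed} below.
\item \emph{Select.} Form \eqref{tilde} with a fresh mask of rate $q$. Let $B$ consist of the $\lceil\alpha N\rceil$ points of $R$ with the smallest values of $\widetilde D(i,A)$, and remove $B$ from $R$.
\item \emph{Link.} Form \eqref{tilde} with another fresh mask of rate $q$. If an existing block has a leader $B'$ with $\widetilde D(B,B')<\tau$, add $B$ to one such block. Otherwise start a new block with $B$ as its \emph{leader}.
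\end{enumerate}
Any points left after round $T-1$ form one extra block. Blocks are never merged, so a failure in a late round cannot damage the earlier ones.

\begin{lemma}\label{seed}
There are constants $C_1\ge1$ and $c>0$, depending only on $K,\kappa,\mu_0$, with the following property. Let $R$ be a fixed set of $N$ points, and let $\min(qP,Nq^2P)\ge C_1$. Using masks of total rate $q$, one can compute in polynomial time a set $A\subseteq R$ with $|A|\ge\beta N$, which is almost pure with probability at least $1-2e^{-cNq^2P}$.
\end{lemma}

\section{Results}

\subsection{Study of Theoretical Guarantees}

Table \ref{tab} lists the first steps of the staircase. The jumps occur at $\kappa^2=2-1/t$ and accumulate at $\kappa=\sqrt2$. The parameters $K=2$, $\kappa=1.15$, $\mu_0=13.2$ of the experiment in \cite{pj} lie on the first step. There, Theorem \ref{pieces} with $d=2$ shows that the value $1/4$ is optimal for two equal clusters as well. The success reported in \cite{pj} therefore cannot extend to all datasets with these parameters.

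\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\kappa^2$ & $[1,\frac32)$ & $[\frac32,\frac53)$ & $[\frac53,\frac74)$ & $[\frac74,\frac95)$\\
\midrule
Pieces per cluster, $s$ & 2 & 4 & 6 & 8\\
Error for two clusters, $R_2$ & $1/4$ & $5/16$ & $11/32$ & $93/256$\\
Error for many clusters, $R_\infty$ & $1/2$ & $3/4$ & $5/6$ & $7/8$\\
\bottomrule
\end{tabular}
\caption{The optimal number of pieces, and the misclassification rates of Theorem \ref{stair}.}
\label{tab}
\end{table}

We next consider the sampling probability. By \eqref{rate}, $\err_s=0$ with probability tending to one if $p_0P\ge C\log n$ for a large enough $C$, and $p_0^2P\to\infty$ arbitrarily slowly. In the setting of Theorem \ref{sampling}, the second condition is necessary for any bounded number of pieces, and the first is necessary up to its constant (Appendix \ref{appsampling}).

For $\kappa<1$ and $K=2$, the failure bound $\eta_0$ stated in \cite{pj} tends to zero as $M\to\infty$ with $P$ and $p_0<1$ fixed. We do not use that bound. It cannot hold in this limit, since both clusters then contain points with no observed entry, and these can be exchanged at no cost.

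\subsection{Datasets that Require $s$ Pieces}\label{grid}

Call $f:\{1,\ldots,s\}\to\{0,1\}$ \emph{balanced} if it takes each value $t$ times. We index the features by the tuples $(\phi,f_1,\ldots,f_d)$, where $\phi\in\{0,1,2,3\}$ and each $f_l$ is balanced. Each tuple is repeated equally often. For every word $\mathbf w\in\{1,\ldots,s\}^d$, we place $M/s$ points at the vector
\begin{equation}\label{cos}
\mathbf v_{\mathbf w}(\phi,f_1,\ldots,f_d)=\cos\Big(\frac\pi2\Big(\phi+\sum_{l=1}^df_l(w_l)\Big)\Big).
\end{equation}
A \emph{line in direction $l$} is a set of $s$ words that agree outside position $l$. For each $l$, these lines form a valid clustering of the same points. The cosine keeps the coherence bounded as $d$ grows.

\subsection{Datasets that Require Common Observations}\label{sat}

Divide the features into two halves, draw $\mathbf g$ uniformly from $\{\pm1\}^{P/2}$, and let $1\le N<M$. The cluster with label $\sigma=\pm1$ consists of $M-N$ copies of $(\sigma\mathbf 1,\mathbf 0)$ and $N$ copies of $(\mathbf 0,\sigma\mathbf g)$. The points of the second type occupy $N$ fixed couples of indices, and each couple receives its two opposite labels in an independent random order. The points of the first type carry no information on $\mathbf g$. Hence increasing $M$ does not help to separate the couples.

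\section{Conclusion}

We extended recovery under the assumptions of \cite{pj} to all $\kappa<\sqrt2$, at the cost of splitting each cluster into at most $2\lfloor1/(2-\kappa^2)\rfloor$ pieces when $\kappa\ge1$. For $\mu_0\ge16/3$, our examples show that this range and this number are optimal in general. For $p_0\le1/2$, they also match the error bound up to constants, including those in the exponents. We have not optimized these constants or their dependence on $K$. The exact misclassification rate also remains open for a fixed $K\ge3$, and for two equal clusters beyond the first step.

\appendix

\section{Proof of Lemmas \ref{geom} and \ref{signs}}

\begin{proof}[Proof of Lemma \ref{geom}]
The function $\psi$ equals $|z|$ for $|z|\le1$, equals $(L+1)|z|-L$ for $1\le|z|\le L$, and equals $L^2$ beyond. Hence $\psi(z)\ge\min(z^2,L^2)$.

(a) Let $\mathbf z=\x_i-\x_j$. If $\|\mathbf z\|_\infty\le L$, then $D_{ij}\ge\|\mathbf z\|_2^2/P\ge\kappa^{-2}=\tau+\gamma$. Otherwise $\psi(z_a)\ge L^2z_a^2/\|\mathbf z\|_\infty^2$ for all $a$, so $D_{ij}\ge L^2/\mu(\mathbf z)\ge1\ge\kappa^{-2}$.

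(b) Suppose that $z_0,\ldots,z_s$ lie in an interval of length $1$, and let $k(y)$ of them be below $y$. Then
\[
\sum_{k<l}|z_k-z_l|=\int k(y)\big(2t+1-k(y)\big)\,dy\le t(t+1)=\rho\binom{s+1}2 .
\]
For arbitrary reals, the mean of $\psi(z_k-z_l)$ over $k<l$ is therefore at most $\rho+\mu_0\#\{k<l:|z_k-z_l|>1\}$. Apply this to a uniformly random feature of independent uniform points of $A_0,\ldots,A_s$, and take expectations. Within a cluster, $F=0$.

(c) If $Y,Y'$ are independent with a common distribution function $G$ on an interval of length $1$, then $\E|Y-Y'|=\int2G(1-G)\le1/2$. Thus $D(A,A)\le1/2$. Both claims follow from Markov's inequality, because $1-1/(2\rho)=1/(s+2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
Condition also on the output. Let block $B$ contain $n_B$ of the $2h$ points, and let $Y_B$ be the sum of their labels. Then $\E Y_B^2\le n_B$. After the deletions at most $2r$ blocks are nonempty, and $B$ retains at most $(n_B+|Y_B|)/2$ of these points. By the Cauchy--Schwarz inequality, at most $h+\frac12(2r\sum_BY_B^2)^{1/2}$ of them survive. The expectation of this number is at most $h+\sqrt{rh}$, which proves the first claim.

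Now let $h>r$. If there are more than $2r$ blocks, then $\err_r>0$. Otherwise two of the $2h$ points share a block, and their labels differ with probability at least $1/2$.
\end{proof}

\section{Proof of Lemma \ref{seed}}\label{appseed}

In this appendix and the next, positive constants $c,C$ depend only on $K,\kappa,\mu_0$, and may change from line to line. We use two standard inequalities. First, let $Y_l$ be independent, with $|Y_l|\le H$ and $\sum_l\E|Y_l|\le V$. Bernstein's inequality \cite{blm} gives
\begin{equation}\label{bern}
\Pr\Big(\Big|\sum_l(Y_l-\E Y_l)\Big|>y\Big)\le2e^{-y^2/(4HV)},\qquad 0<y\le V.
\end{equation}
Second, let $\mathcal G$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. Grothendieck's inequality (see \cite{gv}) gives, for every real matrix $X$ and every $G\in\mathcal G$,
\begin{equation}\label{groth}
|\langle X,G\rangle|\le2\|X\|_{\infty\to1},\qquad \|X\|_{\infty\to1}=\max_{\mathbf y,\mathbf z\in\{\pm1\}^N}\mathbf y^TX\mathbf z .
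\end{equation}
If $N=1$, take $A=R$. From now on $N\ge2$, and all matrices are indexed by $R$.

\paragraph{An unbiased estimate.} Take $b=\lceil Nq\rceil$ masks of rate $q/b\le1/N$. For a given mask, feature and pair $i\ne j$, the selected points of $R$ are exactly $i$ and $j$ with probability
\[
\varpi=(q/b)^2(1-q/b)^{N-2}\ge q^2/(eb^2).
\]
Start from $W=0$. Whenever this event occurs at a feature $a$, add $\psi(x_{ia}-x_{ja})/(bP\varpi)$ to $W_{ij}$ and to $W_{ji}$. Then $\E W=D$.

For sign vectors $\mathbf y,\mathbf z$, the number $\mathbf y^TW\mathbf z$ is a sum of $bP$ independent terms. We may apply \eqref{bern} with $H=2\mu_0/(bP\varpi)$ and $V=\mu_0N^2$. Since $b\le2\max(1,Nq)$, we have $N^2bP\varpi\ge\frac N{2e}\min(qP,Nq^2P)$. A union bound shows that
\begin{equation}\label{cut}
\|W-D\|_{\infty\to1}\le\frac{\zeta\gamma^2N^2}{48\mu_0}
\end{equation}
except with probability $2\cdot4^N\exp(-cN\min(qP,Nq^2P))$. We choose $C_1$ large enough for half of the exponent to absorb $4^N$. The exceptional probability is then at most $2e^{-cNq^2P}$. Assume \eqref{cut} from now on.

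\paragraph{Denoising.} The kernel $\Lambda_h(y-z)=\max(0,1-|y-z|/h)$ is positive semidefinite, since it equals $\frac1h\int\mathbf 1_{[y,y+h]}\mathbf 1_{[z,z+h]}$. Also $\psi=\mu_0-L(L+1)\Lambda_L+L\Lambda_1$. Writing $J$ for the all-ones matrix, we see that $D$ belongs to the convex set
\[
\mathcal D=\{\mu_0J-L(L+1)G+LG':\ G,G'\in\mathcal G\}.
\]
Let $D'$ be the Frobenius projection of $W$ onto $\mathcal D$. By \eqref{groth} and $L^2+2L\le3\mu_0$,
\[
\|D'-D\|_F^2\le\langle W-D,D'-D\rangle\le12\mu_0\|W-D\|_{\infty\to1}\le\zeta\gamma^2N^2/4 .
\]
Semidefinite programming gives, in polynomial time, a matrix $\widehat D\in\mathcal D$ within Frobenius distance $\frac12\sqrt\zeta\,\gamma N$ of $D'$. Then at most $\zeta N^2$ ordered pairs have $|\widehat D_{ij}-D_{ij}|\ge\gamma$.

\paragraph{Choice of the seed.} Join $i$ and $j$ if $\widehat D_{ij}<\tau$, allowing loops. We count ordered pairs throughout. Call a pair \emph{weak} if it has fewer than $\sqrt\zeta N$ common neighbours. Among the neighbourhoods of size at least $\beta N$, let $A$ be one containing the fewest weak pairs. If there is no such neighbourhood, take $A=R$.

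By Lemma \ref{geom}(c) and the Cauchy--Schwarz inequality, at least $N^2/(K(s+2))=3\beta N^2$ pairs have $D_{ij}\le\tau-\gamma$. At least $(3\beta-\zeta)N^2\ge2\beta N^2$ of them are edges. Hence at least $\beta N$ vertices have degree at least $\beta N$. The numbers of weak pairs in all the neighbourhoods sum to at most $\sqrt\zeta N^3$. So $A$ contains at most $\sqrt\zeta N^2/\beta$ weak pairs.

Call a pair \emph{mixed} if its points are in different clusters. By Lemma \ref{geom}(a), at most $\zeta N^2$ edges are mixed. A walk of length two between a mixed pair uses a mixed edge, so there are at most $2\zeta N^3$ such walks. Thus at most $2\sqrt\zeta N^2$ mixed pairs are not weak. The number of mixed pairs in $A$ is therefore at most
\[
3\sqrt\zeta N^2/\beta\le3\sqrt\zeta\,\beta^{-3}|A|^2=\theta|A|^2 .
\]
If the clusters occupy fractions $a_1,\ldots,a_K$ of $A$, then $\max_ka_k\ge\sum_ka_k^2\ge1-\theta$. \qed

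\section{Proof of Theorem \ref{upper}}\label{appupper}

If $p_0P<16C_1$, then \eqref{rate} follows from $\err_s\le n$ for a large enough $C$. We assume $p_0P\ge16C_1$.

\paragraph{The reused mask.} Define
\[
D^*_{ij}=\frac1{q_*P}\sum_a\omega^*_{ia}\psi(x_{ia}-x_{ja}),\qquad Z=\sum_{i,j}\big(|D^*_{ij}-D_{ij}|-\eta\big)_+ .
\]
The variable $D^*_{ij}$ has mean $D_{ij}$ and variance at most $\mu_0^2/(q_*P)\le\mu_0^2$. By \eqref{bern}, it deviates by more than $\eta$ with probability at most $2e^{-cp_0P}$. The Cauchy--Schwarz inequality gives a constant $c_1>0$ with
\begin{equation}\label{EZ}
\E Z\le Cn^2e^{-c_1p_0P}.
\end{equation}
For all nonempty sets $U,U'$, including those that depend on $\omega^*$,
\begin{equation}\label{unif}
|D^*(U,U')-D(U,U')|\le\eta+\frac Z{|U||U'|}.
\end{equation}
In the same way, at most $Z/(\eta|U'|)$ points $i$ have $|D^*(i,U')-D(i,U')|>2\eta$.

\paragraph{The schedule.} Set $c_0=\min\{\alpha/(16C_1),\,c_1/2\}$ and $C_0=C_1(32/\alpha)^2$. If $u=1$, then $N_T=0$. In all cases,
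\begin{equation}\label{left}
N_T\le ne^{-c_0p_0P}+\frac{C_0}\lambda\mathbf 1\{\lambda<C_0\}\le ne^{-c_0p_0P}+\frac{eC_0}\lambda e^{-\lambda/C_0}.
\end{equation}
This settles the case $T=0$, so let $T\ge1$. We have $N_{T-1-j}\ge u(1-\alpha)^{-j}$ for $0\le j<T$. It follows that
\[
T\le1+\frac{c_0p_0P}\alpha\le\frac{p_0P}{8C_1},\qquad
\sum_{k<T}\frac1{N_k}\le\frac1{\alpha u},\qquad
\sum_{k<T}N_k^{-1/4}\le\frac4\alpha u^{-1/4}.
\]
Substituting in \eqref{rates}, we get
\begin{equation}\label{enough}
q_kP\ge C_1,\qquad N_kq_k^2P\ge(\alpha/32)^2\,u\lambda\sqrt{N_k/u}\ge C_1 .
\end{equation}
So Lemma \ref{seed} applies in every round, conditionally on the past.

\paragraph{Successful rounds.} In the selection step of round $k$, call $i\in R$ \emph{misjudged} if $|\widetilde D(i,A)-D(i,A)|>3\eta$. Let $m_k$ be the number of misjudged points. The round \emph{succeeds} if:
\begin{enumerate}
\item[(i)] the seed $A$ is almost pure;
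\item[(ii)] $m_k\le\theta\alpha N_k$;
\item[(iii)] in the linking step, $|\widetilde D(B,B')-D(B,B')|\le3\eta$ for every existing leader $B'$.
\end{enumerate}
For an almost pure set $U$, let $U^\circ$ be its intersection with its label. Replacing $U$ by $U^\circ$ in one argument of $D(\cdot,\cdot)$ changes the value by at most $\theta\mu_0=\eta$.

Suppose that the round succeeds, and let $\mathcal C$ be the label of $A$. Call $i\in A^\circ$ \emph{central} if $D(i,A^\circ)\le\rho$. By Lemma \ref{geom}(c), there are at least $(1-\theta)\beta N_k/(s+2)\ge\alpha N_k$ central points, and hence at least $|B|$. Among the points that are not misjudged,
\[
\widetilde D(i,A)\le\tau-\gamma+4\eta<\tau\ \text{ if $i$ is central},\qquad
\widetilde D(i,A)\ge\tau+\gamma-4\eta>\tau\ \text{ if } i\notin\mathcal C .
\]
So either every point of $B\setminus\mathcal C$ is misjudged, or $B$ contains every central point that is not misjudged. In both cases $|B\setminus\mathcal C|\le m_k$. By (ii), $B$ is almost pure.

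Now suppose that all rounds up to this one succeed. Then $\widetilde D(B,B')$ is within $5\eta<\gamma$ of $D(B^\circ,B'^\circ)$ for every earlier leader $B'$. If $B$ joins the block of $B'$, the two sets have the same label by Lemma \ref{geom}(a). If $B$ becomes a leader, then $D(B^\circ,B'^\circ)>\rho$ for every earlier leader $B'$. By Lemma \ref{geom}(b), at most $s$ leaders share a label.

Let $k^*$ be the first round that fails, with $k^*=T$ if there is none. Delete the $N_{k^*}$ points that remain at that time. Also delete $B\setminus B^\circ$ for every earlier selected set $B$. The blocks are now pure, and each cluster meets at most $s$ of them. Hence
\begin{equation}\label{account}
\E\err_s\le N_T+\sum_{k<T}\big(\E m_k+N_k\Pr(k^*=k)\big).
\end{equation}

\paragraph{Probability of failure.} Consider a selection or linking step of round $k$, and condition on $\omega^*$ and all earlier masks. Let $U,U'$ be sets determined by this information, with $|U'|\ge\alpha N_k$ and $|D^*(U,U')-D(U,U')|\le2\eta$. Then $\widetilde D(U,U')$ is a sum of independent nonnegative terms, indexed by $j\in U'$ and the feature $a$. Each term is at most $\mu_0/(q_*q_kP|U'|)$, and the sum has mean $D^*(U,U')\le2\mu_0$. Since $q_*\ge q_k$, inequality \eqref{bern} gives
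\[
\Pr\big(|\widetilde D(U,U')-D(U,U')|>3\eta\big)\le e_k:=2\exp(-cN_kq_k^2P).
\]
We take $c$ small enough that (i) also fails with probability at most $e_k$.

Using $U=\{i\}$ and $U'=A$, together with the count after \eqref{unif}, we get
\[
\E m_k\le\frac{\E Z}{\eta\beta N_k}+N_ke_k .
\]
Condition (ii) fails with probability at most $\E m_k/(\theta\alpha N_k)$. If all earlier rounds succeed, there are at most $Ks$ leaders, each of size at least $\alpha N_k$. By \eqref{unif}, the probability that the earlier rounds succeed and (iii) fails is at most $\E Z/(\eta\alpha^2N_k^2)+Kse_k$. Therefore \eqref{account} gives
\[
\E\err_s\le N_T+C\sum_{k<T}\frac{\E Z}{N_k}+C\sum_{k<T}N_ke_k .
\]
The first term is bounded in \eqref{left}. The second is at most $C\,\E Z/u\le Cne^{-c_1p_0P/2}$ by \eqref{EZ}. For the third, put $y_k=N_k/u$. Both $y_k$ and $u\lambda$ are at least $1$, so $u\lambda\sqrt{y_k}\ge(u\lambda+\sqrt{y_k})/2$. By \eqref{enough},
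\[
\sum_{k<T}N_ke_k\le2ue^{-cu\lambda}\sum_{k<T}y_ke^{-c\sqrt{y_k}}\le Cue^{-cu\lambda}\le\frac C\lambda e^{-cu\lambda/2}\le\frac C\lambda e^{-c\lambda/2}.
\]
Here we used $ye^{-c\sqrt y}\le C/y$, $\sum_k1/y_k\le1/\alpha$ and $u\ge1$. This proves \eqref{rate}. There are at most $n$ rounds, and each takes polynomial time. \qed

\section{Proof of Theorem \ref{pieces}}

We use the points \eqref{cos}. Let $\nu=t/(2t-1)\in(\frac12,1]$. For a uniformly random balanced $f$ and $w\ne w'$, the difference $f(w)-f(w')$ equals each of $\pm1$ with probability $\nu/2$, and is zero otherwise. Thus $\E\exp\big(\frac{\mathrm i\pi}2(f(w)-f(w'))\big)=1-\nu$.

Let $\mathbf w,\mathbf w'$ differ in $h\ge1$ positions, and put $z=\sum_l(f_l(w_l)-f_l(w_l'))$. The mean over $\phi$ of the squared difference of the two cosines is $1-\cos(\pi z/2)$. Averaging over the $f_l$ and using \eqref{step},
\[
\frac1P\|\mathbf v_{\mathbf w}-\mathbf v_{\mathbf w'}\|_2^2=1-(1-\nu)^h\ge\nu\ge\kappa^{-2}.
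\]
If $h=1$, the $\ell_\infty$ distance is $1$ and the coherence is $1/\nu\le2$. If $h\ge2$, the $\ell_\infty$ distance is at most $2$ and the coherence is at most $4/(3/4)=16/3$. So the lines in each direction satisfy A.1--A.3.

The law of the output does not depend on the direction. Fix an output, and let $U_l$ be the set of points that survive an optimal deletion for direction $l$. At most $rK$ blocks meet $U_l$, and $rK\cdot M/s=rn/s$.

Within $U_1\cap U_2$, a block lies on two lines of different directions, and hence at a single word. So $|U_1\cap U_2|\le rn/s$. The errors for directions $1$ and $2$ therefore sum to at least $n(1-r/s)$, which gives the first bound.

For the second bound, let $g=\sqrt{sd}$. Call a word \emph{heavy} for a block $B$ if more than $|B|/g$ points of $B$ lie at it. There are fewer than $g$ heavy words. Call a direction \emph{bad} for $B$ if some line in that direction contains two heavy words, and choose one such pair for each bad direction. These pairs form a forest, since going around a cycle would change some position exactly once. So fewer than $g$ directions are bad for $B$.

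If $l$ is not bad for $B$, then $|B\cap U_l|\le M/s+s|B|/g$. Hence
\[
|U_l|\le\frac{rn}s+\frac{sn}g+\sum_B|B|\,\mathbf 1\{l\text{ is bad for }B\}.
\]
The mean over $l$ is at most $n(r/s+s/g+g/d)=n(r/s+2\sqrt{s/d})$. Taking expectations over the output and choosing the worst direction completes the proof. \qed

\section{Proof of Theorems \ref{sampling} and \ref{end}}\label{appsampling}

\begin{proof}[Proof of Theorem \ref{sampling}]
We use the random dataset of Section \ref{sat}. Each cluster has $\ell_\infty$ diameter $1$. Two points from different clusters have squared distance $2P$ and coherence $2$ if they are of the same type. Otherwise they have squared distance $P$ and coherence $1$. So A.1--A.3 hold, and it suffices to bound the error averaged over the dataset.

Call a couple \emph{hidden} if no feature of the second half is observed both in this couple and in another one. Let $h$ be the number of hidden couples, which depends only on the observed locations. Exchange the labels of a hidden couple, and negate $g_a$ at every feature of the second half observed in it. This preserves the prior and all the observed values, and can be done separately for each hidden couple. So Lemma \ref{signs} applies, and $\E\err_r\ge\frac12\E(h-r)_+$. We make three choices of $N$.

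First let $\lambda\le1/(16r)$, and take $N=\min\{M-1,\lfloor1/(4\lambda)\rfloor\}\ge4r$. A couple fails to be hidden with probability at most $4(N-1)p_0^2P/2\le1/2$. Thus
\[
\E\err_r\ge\tfrac12(N/2-r)\ge N/8\ge c\min(n,1/\lambda).
\]

Next take $N=r+1$, for any $\lambda$. All couples are hidden unless one of at most $N^2P$ specified pairs of entries is fully observed. Decreasing events in independent variables are positively correlated, by Harris' inequality \cite{blm}. Hence
\[
\Pr(h=r+1)\ge(1-p_0^2)^{N^2P}\ge e^{-2(r+1)^2\lambda}.
\]
With Lemma \ref{signs}, this proves the probability bound of the theorem. For $\lambda>1/(16r)$, it also gives $\E\err_r\ge e^{-2(r+1)^2\lambda}/(32r\lambda)$.

Finally take $N=M-1$. A couple with no observed entry in the second half is hidden. These events are independent, each with probability $(1-p_0)^P\ge e^{-2p_0P}$. Requiring this of the first $r$ couples and counting the others, we get
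\[
\E(h-r)_+\ge(M-1-r)e^{-2(r+1)p_0P}.
\]
The best of the three choices gives the stated bound. The last choice also shows that, if $p_0P\le\frac13\log n$ and $n\to\infty$, then $h>r$ with probability tending to one. In that case $\Pr(\err_r>0)\ge\frac12-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{end}]
Take $2M$ rows of a Sylvester--Hadamard matrix of order $P$, written with entries $0$ and $1$. Any two have $\ell_\infty$ distance $1$, squared $\ell_2$ distance $P/2$ and coherence $2$. So every partition satisfies A.1--A.3. Arrange the points in $M$ couples, give each couple opposite labels in an independent random order, and apply Lemma \ref{signs} with $h=M$.
\end{proof}

\section{Proof of Theorem \ref{stair}}

Define $\xi>0$ by $\xi^4=1/(p_0P)+1/(n\lambda)$. Then $\xi\to0$, and Theorem \ref{upper} gives $\E\err_s=O(\xi^4n)$.

\paragraph{Part (a).} Keeping only the largest piece of each cluster shows that $\err_1\le\err_s+(1-1/s)n$. The lower bound is Theorem \ref{pieces} with $r=1$ and $d$ arbitrarily large.

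\paragraph{Part (b), upper bound.} Simulate two independent masks of rate $q=p_0/2$, and run the algorithm of Section \ref{algo} on the first. With probability $1-o(1)$ we have $\err_s\le\xi^2n$, which we now assume. Call a block \emph{large} if it has at least $\xi n$ points. There are at most $2s$ large blocks, and they cover all but $o(n)$ points. Each has a fraction $1-o(1)$ of its points in one cluster, its label.

For distinct large blocks $B,B'$, use the second mask $\omega$ to estimate $D(B,B')$ by
\[
\frac1{q^2P|B||B'|}\sum_{i\in B}\sum_{j\in B'}\sum_a\omega_{ia}\omega_{ja}\psi(x_{ia}-x_{ja}),
\]
and estimate $F(B,B')$ in the same way. These estimates are unbiased, with variance at most
\[
\frac{\mu_0^2}P\Big(\frac1{q|B|}+\frac1{q|B'|}+\frac1{q^2|B||B'|}\Big)=O(\xi^2).
\]
So all of them are accurate to $o(1)$ with probability $1-o(1)$.

Mark a pair of large blocks as \emph{equal} if the estimate of $D$ is below $\tau$. Mark it as \emph{opposite} if the estimate of $F$ exceeds $\gamma/(\mu_0s^2)$. By Lemma \ref{geom}(a) and A.2, every mark agrees with the labels. If $s+1$ large blocks had no marked pair, Lemma \ref{geom}(b) would give
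\[
\tau-o(1)\le\rho+\binom{s+1}2\frac\gamma{s^2}\le\rho+\frac{3\gamma}4,
\]
which is false. The graph of marked pairs therefore has at most $s$ components.

The marks determine the labels in each component up to a global sign. Choose these signs independently and uniformly, and assign the points outside the large blocks arbitrarily. Let $w_1,\ldots,w_s$ be the fractions of the points in the components, padded with zeros. With independent uniform signs $\sigma_l$, the expected misclassification rate is at most $\frac12(1-\E|\sum_lw_l\sigma_l|)+o(1)$. The function $\E|\sum_lw_l\sigma_l|$ is convex and symmetric in $w$, so
\[
\E\Big|\sum_lw_l\sigma_l\Big|\ge\frac{\sum_lw_l}s\,\E\Big|\sum_{l=1}^s\sigma_l\Big|=(1-o(1))\binom{2t}t4^{-t}.
\]

\paragraph{Part (b), lower bound.} Index the features by the balanced functions $f$, repeated equally often. For $l=1,\ldots,s$, place $n/s$ points at the vector $(f(l))_f$. Two of these vectors have $\ell_\infty$ distance $1$, squared distance $Pt/(2t-1)\ge P/\kappa^2$ and coherence at most $2$. So we may give the $s$ groups independent uniform labels $\sigma_l$, on which the observations do not depend.

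An output with at most two blocks assigns a sign to each point. Let $y_l\in[-1,1]$ be the mean of these signs over group $l$. Then $\err_1/n=\frac12(1-\frac1s|\sum_ly_l\sigma_l|)$. By convexity, $\E|\sum_ly_l\sigma_l|$ is largest when every $y_l=\pm1$, where it equals $s\binom{2t}t4^{-t}$. Hence the error averaged over the labels is at least $R_2$. \qed

\end{document}
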